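# Optimal Cutting Hyperplanes for Local Kriging: When to Leave the Coordinate Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partition of a $p$-dimensional cube into $S$ subdomains of equal volume by parallel hyperplanes, as used in Sparse Pseudo-input Local Kriging. The existing rule is to cut orthogonally to the axis of fastest covariance decay, but its derivation ignores the way the faces of the cube clip tilted subdomains. For short-range covariances, we show that the direction affects the covariance approximation error through the total area of the cuts, and we minimize this area over all directions. In the isotropic case, in every dimension $p\ge2$, axis cuts are optimal if and only if $S\le10$. As $S$ grows, the optimal normal converges to $(2,1,0,\dots,0)/\sqrt5$, up to symmetry. Equivalently, this direction maximizes the Rényi entropy of order two among projections of the cube. For anisotropic covariances, we find the limiting direction in closed form and locate the threshold within a factor of 1.221.

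## 1 Introduction

Local Kriging makes Gaussian process regression affordable by fitting a separate model in each subdomain of the input space. Predictions deteriorate near the boundaries between subdomains, so the choice of partition matters. Park and Apley (2018) bisect the data along principal components in order to keep the interfaces small. Farmanesh and Pourhabib (2015) propose Sparse Pseudo-input Local Kriging (SPLK), which uses $S-1$ parallel hyperplanes.

For uniform data on a cube, Theorems 1 and 2 of the SPLK paper recommend cutting orthogonally to the axis of fastest covariance decay. The proof that tilting does not help treats a tilted subdomain as a complete parallelepiped over a face of the cube. Actual subdomains are clipped by the cube, and the implementation of SPLK adjusts their widths so that they hold equally many observations. Tilting therefore enlarges the middle cuts but shrinks the outer ones. This paper asks which direction is best when both effects are counted.

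Two lines of work come closest to this question. The first concerns a single section of the unit cube. Hadwiger (1972) and Hensley (1979) prove that central sections have area at least 1, which is our case $S=2$, and Ball (1986) proves the upper bound $\sqrt2$. König and Rudelson (2020) and Pournin (2024) treat noncentral sections; see Nayar and Tkocz (2023) for a survey. Bounds on individual sections do not settle our problem, because an outer cut can have area well below 1.

The second line concerns the entropy of the density $f_{\mathbf a}$ of the projection of the cube onto a unit vector $\mathbf a$. Ky (2026), completing work of Pang, proves that the main diagonal maximizes Shannon entropy. Chasapis, Gurushankar and Tkocz (2021) obtain sharp dimension-free bounds for Rényi orders in $(0,1)$. Our limit $S\to\infty$ leads to order two, that is, to the minimum of $\int f_{\mathbf a}^2$. The best earlier lower bound we know is $\sqrt{108/125}$, which holds for all densities of variance $1/12$ (Hodges and Lehmann, 1956). We show that the sharp constant is $\sqrt{125/144}$, and that the extremal direction is neither an axis nor a diagonal.

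Our geometric results are exact in every dimension. Their connection with the covariance criteria of SPLK is asymptotic: it holds when the correlation range is small relative to the subdomains.

Section 2 defines the criteria, Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The appendices contain all proofs.

## 2 Local Kriging with Parallel Cuts

Let $\mathbf x$ be uniform on $\Omega=[0,1]^p$, where $p\ge2$, and consider the covariance function
$$\phi_R(\mathbf x,\mathbf x')=\exp\big(-R^2(\mathbf x-\mathbf x')^T\boldsymbol\Gamma(\mathbf x-\mathbf x')\big),\qquad \boldsymbol\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p).$$
We order the axes so that $\gamma_1\ge\dots\ge\gamma_p>0$, and we put $\rho=\gamma_1/\gamma_2\ge1$.

For $\mathbf a\ne\mathbf 0$, let $f_{\mathbf a}$ and $F_{\mathbf a}$ be the density and distribution function of $\mathbf a^T\mathbf x$. For $S\ge2$, the hyperplanes $\mathbf a^T\mathbf x=F_{\mathbf a}^{-1}(\ell/S)$, $1\le\ell\le S-1$, divide $\Omega$ into subdomains $\Omega_1,\dots,\Omega_S$ of equal volume.

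Farmanesh and Pourhabib assess a subdomain by its expected covariance, which should be large, and by its expected low-rank approximation error, which should be small. Averaging over the subdomains gives
$$C_R(\mathbf a)=\frac1S\sum_{j=1}^S\mathbb E_{\Omega_j}\phi_R(\mathbf x,\mathbf x'),\qquad 
E_R(\mathbf a)=\frac1S\sum_{j=1}^S\mathbb E_{\Omega_j}\big(1-\mathbf k_{\mathbf x}^T\mathbf K^{-1}\mathbf k_{\mathbf x}\big).$$
Here $\mathbf x$, $\mathbf x'$ and $m$ pseudo-inputs are independent and uniform on $\Omega_j$. The matrix $\mathbf K$ is the covariance matrix of the pseudo-inputs, and $\mathbf k_{\mathbf x}$ holds their covariances with $\mathbf x$.

## 3 Optimal Cutting Hyperplanes

We first reduce both criteria to one geometric quantity, and then optimize that quantity in two theorems.

### 3.1 Covariance error and boundary area

Write $I_{\mathbf a}=f_{\mathbf a}\circ F_{\mathbf a}^{-1}$ and $\|\mathbf a\|_\Gamma=(\sum_i a_i^2/\gamma_i)^{1/2}$. Define
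$$A_S(\mathbf a)=\|\mathbf a\|_\Gamma\sum_{\ell=1}^{S-1}I_{\mathbf a}(\ell/S),\qquad A_\infty(\mathbf a)=\|\mathbf a\|_\Gamma\int_{\mathbb R}f_{\mathbf a}^2 .$$
Both are unchanged when $\mathbf a$ is rescaled. When $\boldsymbol\Gamma=\mathbf I$, $A_S$ is the total area of the cuts. In general, it is their area per unit volume in the box $\boldsymbol\Gamma^{1/2}\Omega$, on which the covariance is isotropic.

**Proposition 1.** *Fix $p$, $S$, $m$ and $\boldsymbol\Gamma$. As $R\to\infty$, uniformly in $\mathbf a$,*
$$C_R(\mathbf a)=\frac{S\pi^{p/2}}{R^p\sqrt{\det\boldsymbol\Gamma}}\left(1-\frac{\sum_i\gamma_i^{-1/2}+A_S(\mathbf a)+o(1)}{\sqrt\pi\,R}\right),$$
$$E_R(\mathbf a)=1-m\,C_{\sqrt2R}(\mathbf a)+o(R^{-p-1}).$$

Thus a direction with smaller $A_S$ is better under both criteria for all large $R$. Moreover, the optimal directions for either criterion approach the set of minimizers of $A_S$.

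### 3.2 Direction of cuts

An axis gives $A_S(\mathbf e_k)=(S-1)/\sqrt{\gamma_k}$, so $\mathbf e_1$ is the best axis. The first theorem compares it with all other directions.

**Theorem 1.** *Let $p\ge2$.*

1. *If $2\le S\le10\rho$, then $A_S(\mathbf a)\ge(S-1)/\sqrt{\gamma_1}$ for every $\mathbf a$. Equality holds only for multiples of axes $\mathbf e_k$ with $\gamma_k=\gamma_1$.*
2. *If $S\ge12.21\rho$, or if $\rho=1$ and $S\ge11$, then no axis minimizes $A_S$.*

*In particular, among parallel cuts that divide a cube into $S$ parts of equal volume, cuts parallel to a face have the least total area if and only if $S\le10$.*

The second theorem identifies the direction that replaces the axis.

**Theorem 2.** *Let $p\ge2$, and put*
$$\tau=\frac{3-\sqrt{9-8/\rho}}4,\qquad \mathbf a^*=(1,\tau,0,\dots,0).$$
*Then, for every $\mathbf a$,*
$$A_\infty(\mathbf a)\ge A_\infty(\mathbf a^*)=\gamma_1^{-1/2}\,(1-\tau/3)\sqrt{1+\rho\tau^2}.$$
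*The minimizer is unique up to scaling, sign changes, and coordinate permutations that preserve $\boldsymbol\Gamma$. For every $S\ge2$,*
$$A_S(\mathbf a^*)\le\frac S{S-1}\min_{\mathbf a}A_S(\mathbf a),$$
*and the minimizing directions of $A_S$ approach those of $A_\infty$ as $S\to\infty$.*

The limiting cuts thus tilt from the fastest axis toward the second fastest, and all other coordinates of the normal are exactly zero. For $\boldsymbol\Gamma=\mathbf I$ we have $\tau=1/2$, and Theorem 2 becomes the sharp inequality
$$\int_{\mathbb R}f_{\mathbf a}^2\ \ge\ \frac{5\sqrt5}{12}\qquad(|\mathbf a|=1).$$
The left side is the mean area of the section orthogonal to $\mathbf a$ through a uniformly random point of the cube.

## 4 Numerical Results

For $\mathbf a=(1,t,0,\dots,0)$ with $0<t\le1$, the density $f_{\mathbf a}$ is a trapezoid, and
$$I_{\mathbf a}(u)=\min\Big\{1,\ \sqrt{2u/t},\ \sqrt{2(1-u)/t}\Big\}.\tag{1}$$
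Table 1 evaluates $A_S$ from this formula. The axis wins at $S=10$ by a very small margin, which is why the proof of Theorem 1 needs precise estimates.

| Normal | $S=10$ | $S=11$ | $S=20$ | $S=40$ | $A_\infty$ |
|---|---|---|---|---|---|
| $(1,0,0,\dots)$ | **9** | 10 | 19 | 39 | 1 |
| $(2,1,0,\dots)$ | 9.004 | **9.964** | **18.445** | **37.130** | **0.9317** |
| $(1,1,0,\dots)$ | 9.189 | 10.109 | 18.682 | 37.587 | 0.9428 |

*Table 1: Total area of the cuts for $\boldsymbol\Gamma=\mathbf I$.*

Most experiments in the SPLK paper use $20\le S\le60$. Under the criterion $A_S$, the axis rule is optimal throughout that range if $\rho\ge6$, and suboptimal throughout it if $\rho\le1.6$.

## 5 Summary

This paper determined when the faces of the input domain make tilted cuts preferable. The fastest axis minimizes the boundary area for up to $10\gamma_1/\gamma_2$ subdomains, and this count is exact when $\gamma_1=\gamma_2$. For many subdomains, the optimal normal converges to an explicit vector with two nonzero coordinates.

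Three questions remain open: the exact threshold between $10\rho$ and $12.21\rho$ when $\rho>1$, the exact minimizer for finite $S$ above the threshold, and the best direction when the correlation range is comparable to the width of a subdomain.

## Appendix A: Proof of Proposition 1

Put $P_j=\boldsymbol\Gamma^{1/2}\Omega_j$ and $V=\sqrt{\det\boldsymbol\Gamma}$, so that $|P_j|=V/S$. A change of variables gives
$$C_R(\mathbf a)=\frac S{V^2R^p}\sum_j\int_{\mathbb R^p}|P_j\cap(P_j+\mathbf h/R)|\,e^{-|\mathbf h|^2}d\mathbf h.$$
For a convex body $P$, let $L(\mathbf y)$ be the length of its chord through $\mathbf y\in\mathbf h^\perp$ parallel to $\mathbf h$. By Cauchy's projection formula, as $R\uparrow\infty$,
$$R\big(|P|-|P\cap(P+\mathbf h/R)|\big)=\int_{\mathbf h^\perp}\min\{|\mathbf h|,RL(\mathbf y)\}\,d\mathbf y\ \uparrow\ \frac12\int_{\partial P}|\mathbf h^T\mathbf n|,$$
where $\mathbf n$ is the unit normal. Against the weight $e^{-|\mathbf h|^2}$, the limit integrates to $\frac12\pi^{(p-1)/2}|\partial P|$. Also
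$$\sum_j|\partial P_j|=2V\Big(\sum_i\gamma_i^{-1/2}+A_S(\mathbf a)\Big),$$
which proves the first expansion. The bodies $P_j$, and hence their surface areas, depend continuously on the unit vector $\mathbf a$. Dini's theorem therefore gives uniformity.

For the second expansion, put $q(\mathbf x)=\mathbf k_{\mathbf x}^T\mathbf K^{-1}\mathbf k_{\mathbf x}$, $q_0(\mathbf x)=|\mathbf k_{\mathbf x}|^2$, and $c=\int_{\mathbb R^p}\phi_R(\mathbf 0,\cdot)=O(R^{-p})$. The Fourier transform of $\phi_R(\mathbf 0,\cdot)$ takes values in $[0,c]$, so $\int_{\mathbb R^p}\mathbf k_{\mathbf x}\mathbf k_{\mathbf x}^T\,d\mathbf x\preceq c\mathbf K$. Hence $\int q$ and $\int q_0$ are at most $mc$ for any distinct pseudo-inputs.

Two pseudo-inputs lie within distance $R^{-3/4}$ with probability $O(R^{-3p/4})=o(R^{-1})$. Outside this event, $\mathbf K=\mathbf I+o(R^{-1})$, so $q=(1+o(R^{-1}))q_0$. Thus $\mathbb E_{\Omega_j}|q-q_0|=o(R^{-p-1})$ uniformly in $\mathbf a$. Finally, $\mathbb E_{\Omega_j}q_0=m\,\mathbb E_{\Omega_j}\phi_{\sqrt2R}$. ∎

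## Appendix B: Bounds on the Areas of the Cuts

By reflection and scaling, we assume from now on that $a_i\ge0$ and $\max_i a_i=1$. Put $t=\sqrt{|\mathbf a|^2-1}$. Since $a_1\le1$,
$$\gamma_1\|\mathbf a\|_\Gamma^2\ge a_1^2+\rho(|\mathbf a|^2-a_1^2)\ge1+\rho t^2.\tag{2}$$
Write $I=I_{\mathbf a}$, and let
$$B_S=\sum_{\ell=1}^{S-1}I(\ell/S),\qquad B_\infty=\int_0^1I=\int f_{\mathbf a}^2.$$

We use two standard facts about a sum $\sum c_iU_i$ of independent uniform variables on $[0,1]$. Its density, distribution function and survival function are log-concave. Its density is also at most $\sqrt2/|\mathbf c|$ (Ball, 1986). Log-concavity makes $I$ concave, because $I'=(\log f_{\mathbf a})'\circ F_{\mathbf a}^{-1}$.

The first lemma is a form of the monotone averages of Bennett and Jameson (2000).

**Lemma 1.** *The ratio $B_S/(S-1)$ is nonincreasing in $S$, and $B_S/(S+1)$ is nondecreasing. Moreover, $(S-1)B_\infty\le B_S\le SB_\infty$.*

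*Proof.* Set $I(0)=I(1)=0$, which preserves concavity. Apply concavity to
$$\frac\ell S=\frac{S-\ell}S\cdot\frac\ell{S+1}+\frac\ell S\cdot\frac{\ell+1}{S+1},\qquad 
\frac\ell{S+1}=\frac\ell{S+1}\cdot\frac{\ell-1}S+\frac{S+1-\ell}{S+1}\cdot\frac\ell S.$$
Summing over $\ell$ gives $B_S\ge\frac{S-1}SB_{S+1}$ and $B_{S+1}\ge\frac{S+2}{S+1}B_S$. The lower bound on $B_S$ follows because $B_S/(S-1)\to B_\infty$. The upper bound is the trapezoid rule for a concave function. ∎

As in Ball's proof, we distinguish normals with a dominant coordinate from those without one.

**Lemma 2.** *If $t^2\ge3/2$, then $\sqrt{1+t^2}\,B_\infty>0.947$ and $\sqrt{1+t^2}\,B_{10}>9$.*

*Proof.* Put $\mathbf b=\mathbf a/|\mathbf a|$ and $\beta=\sqrt{2/5}$. Then $b_i\le\beta$ and $I_{\mathbf b}=\sqrt{1+t^2}\,I$.

Let $\operatorname{sinc}y=\sin(\pi y)/(\pi y)=\prod_{k\ge1}(1-y^2/k^2)$. The function $w\mapsto\log\operatorname{sinc}\sqrt w$ is concave on $[0,1)$ and vanishes at 0. Hence $\operatorname{sinc}(b_iy)\ge\operatorname{sinc}(\beta y)^{b_i^2/\beta^2}$ for $|y|<1/\beta$. By Plancherel's theorem,
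$$\int f_{\mathbf b}^2=\int_{\mathbb R}\prod_i\operatorname{sinc}^2(b_iy)\,dy\ge\frac1\beta\int_{-1}^1\operatorname{sinc}^5\ge\frac1\beta\int_{\mathbb R}\operatorname{sinc}^5=\sqrt{\frac52}\cdot\frac{115}{192}>0.947.$$
The second inequality holds because the integrals over $[k,k+1]$, $k\ge1$, alternate in sign, decrease in size, and begin with a negative term.

Since $b_i^2\le0.4$, the coordinates split into two groups with squared norms $w$ and $1-w$, where $0.3\le w\le0.7$. Accordingly, $f_{\mathbf b}=f_1*f_2$. Writing $f_2$ as an integral of indicators of intervals shows that $f_{\mathbf b}$ is Lipschitz with constant
$$\|f_1\|_\infty\|f_2\|_\infty\le2/\sqrt{0.21}<9/2.$$
Therefore $F_{\mathbf b}\ge f_{\mathbf b}^2/9$, that is, $I_{\mathbf b}(u)\le3\sqrt u$. The midpoint rule for the concave, symmetric function $I_{\mathbf b}$ now gives
$$\sum_{\ell=1}^9I_{\mathbf b}(\ell/10)\ge10\int_{1/20}^{19/20}I_{\mathbf b}>9.47-\frac2{\sqrt{20}}>9.\qquad∎$$

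Next suppose $t>0$, and separate one coordinate with $a_i=1$. Up to an additive constant, $S\,\mathbf a^T\mathbf x=SU+Y$, where $U$ is uniform on $[0,1]$ and $Y$ is an independent centered sum of uniforms. We have
$$\mathbb EY^2=s/3,\qquad\text{where } s=S^2t^2/4.$$
Let $F$ be the distribution function of $Y$, let $\bar F=1-F$, and put
$$J(z)=\mathbb E(Y-z)_+=\int_z^\infty\bar F,\qquad G(z)=\int_{-\infty}^zF=z+J(z).$$
For $u>0$, define $z_u$ by $G(z_u)=u$. Finally, set
$$d(u)=\bar F(z_u),\qquad D=\sum_{\ell\ge1}d(\ell).$$
The function $d$ is convex, because $d'(u)=-(\log F)'(z_u)$.

**Lemma 3.** *We have $B_S\ge S-1-2D$ and $B_\infty\ge1-t/3$. Equality in the second bound requires that $\mathbf a$ have exactly two nonzero coordinates.*

*Proof.* Let $z$ be the $u$-quantile of $SU+Y$. Then $Su=G(z)-G(z-S)\le G(z)$, so $z\ge z_{Su}$. By symmetry, $S-z\ge z_{S(1-u)}$. Hence
$$I(u)=1-\bar F(z)-\bar F(S-z)\ge1-d(Su)-d(S(1-u)).$$
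Summation proves the first bound. Integration gives $B_\infty\ge1-2N/S$, where $N=\int_0^\infty d=\int F\bar F$.

Let $Q=F^{-1}$. The Cauchy–Schwarz argument of Plackett (1947) gives
$$N=\int_0^1(2w-1)Q(w)\,dw\le\sqrt{\mathbb EY^2/3}=\sqrt s/3,\tag{3}$$
which proves the second bound. Equality forces $Q$ to be linear, so $Y$ is uniform. A sum of two or more nondegenerate independent uniforms has a continuous density and is not uniform. ∎

## Appendix C: Proof of Theorems

### C.1 Proof of Theorem 1

The main estimate is the following lemma, proved in Appendix D. Define the concave function
$$\Lambda(s)=\tfrac92\big(1-(1+s/25)^{-1/2}\big).$$

**Lemma 4.** *If $0<s\le75/2$, then $D<\Lambda(s)$.*

*Proof of part 1.* The case $t=0$ consists of the axes. For $t>0$, we show that
$$\sqrt{1+St^2/10}\;B_S>S-1\qquad\text{for all }S\ge10.\tag{4}$$
Together with (2), this gives the strict inequality for $10\le S\le10\rho$. Lemma 1 then extends it from $S=10$ to $S<10$.

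*Case 1: $St\le\sqrt{150}$.* Here $s\le75/2$. By Lemma 4, the concavity of $\Lambda$, and $\Lambda(0)=0$,
$$D<\Lambda(s)\le\frac S{10}\Lambda\Big(\frac{10s}S\Big)\le\frac{S-1}9\Lambda\Big(\frac{10s}S\Big)=\frac{S-1}2\Big(1-\big(1+St^2/10\big)^{-1/2}\Big).$$
Lemma 3 gives (4). Combined with Lemma 2, this also proves (4) for $S=10$ and every $t>0$.

*Case 2: $St>\sqrt{150}$ and $t\le0.9$.* Here $St^2/10>1.2t$, and $B_S\ge(S-1)(1-t/3)$ by Lemmas 1 and 3. The function $(1+1.2t)(1-t/3)^2$ is log-concave, with values 1 at $t=0$ and $1.0192$ at $t=0.9$. It therefore exceeds 1 on $(0,0.9]$, and (4) follows.

*Case 3: $t>0.9$.* Put $n=S-10$. Lemma 1 and the result for $S=10$ give $\sqrt{1+t^2}\,B_S>9(1+n/11)$. Also
$$\frac{1+St^2/10}{1+t^2}=1+\frac n{10}\cdot\frac{t^2}{1+t^2}\ge1+\frac{4n}{99}.$$
Comparing coefficients shows that $(1+4n/99)(1+n/11)^2\ge(1+n/9)^2$. This proves (4).

*Proof of part 2.* If $\rho=1$, take $\mathbf a=(1,1/2,0,\dots,0)$. By (1),
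$$\sqrt{\gamma_1}\,A_{11}(\mathbf a)=\frac{\sqrt5}2\Big(6+\frac{4(1+\sqrt2)}{\sqrt{11}}\Big)<9.97<10.$$
Lemma 1 gives $\sqrt{\gamma_1}\,A_S(\mathbf a)<S-1$ for all $S\ge11$.

If $S\ge12.21\rho$, take $\mathbf a=(1,t,0,\dots,0)$ with $t=25/(8S)$. By (1), the first and last terms of $B_S$ equal $4/5$ and all others equal 1. Hence
$$\sqrt{\gamma_1}\,A_S(\mathbf a)=\sqrt{1+\rho t^2}\,\Big(S-\frac75\Big)<S-\frac75+\frac{625\rho}{128S}<S-1.\qquad∎$$

### C.2 Proof of Theorem 2

Let $h_\rho(t)=(1-t/3)\sqrt{1+\rho t^2}$. By (1), $\sqrt{\gamma_1}A_\infty(\mathbf a^*)=h_\rho(\tau)$. By (2) and Lemma 3, $\sqrt{\gamma_1}A_\infty(\mathbf a)\ge h_\rho(t)$, and this also holds at $t=0$.

The derivative of $h_\rho$ has the sign of $-(2t^2-3t+1/\rho)$. Thus $h_\rho$ decreases until $\tau\le1/2$, then increases, and finally decreases.

The function $r(t)=\sqrt{(1+\rho t^2)/(1+t^2)}$ is nondecreasing, and $h_\rho=rh_1$. Since $h_1(\sqrt{3/2})>0.935>h_1(1/2)$, we get
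$$h_\rho(\sqrt{3/2})>h_\rho(1/2)\ge h_\rho(\tau).$$
So $\tau$ is the unique minimizer of $h_\rho$ on $[0,\sqrt{3/2}]$. For $t^2\ge3/2$, Lemma 2 and (2) give
$$\sqrt{\gamma_1}A_\infty(\mathbf a)>0.947\,r(t)>h_\rho(1/2)\ge h_\rho(\tau).$$

Equality therefore requires $t=\tau$. By Lemma 3, it also requires exactly two nonzero coordinates, say $a_i=1$ and $a_j=\tau$. In that case
$$\|\mathbf a\|_\Gamma^2=\frac{1-\tau^2}{\gamma_i}+\tau^2\Big(\frac1{\gamma_i}+\frac1{\gamma_j}\Big),$$
which is minimal exactly when $\gamma_i=\gamma_1$ and $\gamma_j=\gamma_2$.

Finally, Lemma 1 gives
$$A_S(\mathbf a^*)\le SA_\infty(\mathbf a^*)\le SA_\infty(\mathbf a)\le\frac S{S-1}A_S(\mathbf a).$$
It also shows that the continuous functions $A_S/S$ converge uniformly to $A_\infty$ on the unit sphere. The convergence of the minimizers follows by compactness. ∎

## Appendix D: Proof of Lemma 4

### D.1 The range $8\le s\le75/2$

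Put $\lambda=\sqrt s$. By Ball's bound, the density of $Y$ is at most $1/\sqrt{2s}\le1/4$. Hence $G(0)\ge1/2$, and $v:=F(z_{1/2})\le1/2$. By convexity of $d$,
$$D\le\int_{1/2}^\infty d=\int F\min\{\bar F,1-v\}\,dz-\frac{1-v}2
=N-\int_0^{1/2}w(v-w)_+Q'(w)\,dw-\frac{1-v}2.$$
On $(0,1/2)$, both $Q'(w)$ and $(v-w)_+/(1-w)$ are nonincreasing. Apply Chebyshev's integral inequality with the measure $w(1-w)\,dw$, which has mass $1/12$. It bounds the last integral below by $12\cdot\frac N2\cdot\frac{v^3}6=v^3N$. Using (3) and maximizing over $v\ge0$,
$$D\le\frac{(1-v^3)\lambda}3-\frac{1-v}2\le\frac\lambda3-\frac12+\frac1{3\sqrt{2\lambda}}.$$

Let $k(\lambda)$ be $\Lambda(\lambda^2)$ minus the right side. The derivative of $\Lambda(\lambda^2)$ is $0.18\lambda(1+\lambda^2/25)^{-3/2}$. This exceeds $0.335$ at $\lambda^2=8$, increases until $\lambda^2=25/2$, and decreases afterwards. So $k$ is increasing for $8\le\lambda^2\le25/2$ and concave beyond that range. Since $k(\sqrt8)>0.0002$ and $k(\sqrt{75/2})>0.017$, we have $k>0$ throughout.

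### D.2 Linear bounds for $s\le8$

By Khinchin's representation of symmetric unimodal laws, $Y$ has the law of $TW$, where $T>0$ and $W$ is independent of $T$ and uniform on $[-1,1]$. Then $\mathbb ET^2=s$, and for $z\ge0$,
$$\bar F(z)=\mathbb E\frac{(T-z)_+}{2T},\qquad J(z)=\mathbb E\frac{(T-z)_+^2}{4T}.$$
We prepare three estimates that bound $D$ by an expectation over $T$.

**Location of $z_1$.** We claim that $\xi(s)\le z_1\le1$, where
$$\xi(s)=\begin{cases}\frac12+\sqrt{\frac14-\frac s{27}},& s\le81/16,\\[2pt] \frac98-\frac{2s}{27},& s\ge81/16.\end{cases}$$
This function is positive and concave on $[0,8]$. The upper bound holds because $G(1)\ge1$.

For the lower bound, fix $z>0$ and put $j(w)=(\sqrt w-z)_+^2/(4\sqrt w)$. The identity
$$4T^3-27z(T-z)^2=(T-3z)^2(4T-3z)$$
shows that $j(w)\le w/(27z)$, with tangency at $w=9z^2$. Also, $j$ is concave for $w\ge3z^2$. Replacing $j$ by this tangent on $[0,9z^2]$ therefore gives a concave majorant. By Jensen's inequality, $J(z)\le s/(27z)$ always, and $J(z)\le j(s)$ when $s\ge9z^2$.

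If $s\le81/16$, the first bound gives $G(\xi(s))\le1$. Otherwise put $r=s^{1/4}\ge3/2$ and $z=2r-r^2\in(0,r^2/3]$. The second bound gives $G(z)\le1$, and
$$z-\xi(s)=\tfrac2{27}\big(r-\tfrac32\big)^3\big(r+\tfrac92\big)\ge0.$$
This proves the claim.

**The individual terms.** For every integer $\ell\ge1$,
$$d(\ell)\le\bar F(\ell)+\frac{J(\ell)}{2\ell}=\mathbb E\psi_\ell(T),\qquad 
\psi_\ell(T)=\Big(\frac14-\frac{3\ell}{8T}+\frac T{8\ell}\Big)\mathbf 1_{T\ge\ell}.\tag{5}$$
To prove this, write $d=d(\ell)\le1/2$, $e=\bar F(\ell)$ and $\delta=\ell-z_\ell=J(z_\ell)$. We may assume $\delta>0$.

If $e<d/3$, log-concavity would give $\bar F(z_\ell+k\delta)\le3^{-k}d$ for all integers $k\ge0$. Then $\delta=J(z_\ell)\le\frac32d\delta<\delta$, which is impossible. So $d\le3e$.

Since $\bar F$ is convex on $[0,\infty)$ and $z_\ell>0$,
$$d-e\le\frac\delta\ell\Big(\frac12-e\Big),\qquad J(\ell)=\delta-\int_{z_\ell}^\ell\bar F\ge\delta\Big(1-\frac{d+e}2\Big)\ge\delta(1-2e).$$
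These two inequalities give (5).

**Large values of $T$.** Put $\psi=\sum_{\ell\ge2}\psi_\ell$, a continuous function. For $k<T<k+1$ with $k\ge3$,
$$\frac7{16T^2}+\frac1{16}+\psi'(T)\le\frac14+\frac{3k+1}{16k^2}+\frac18\sum_{\ell=2}^k\frac1\ell.$$
The right side is below $0.424$ at $k=3$, and its increments are at most $1/40$. Hence
$$\frac7{16T^2}+\frac1{16}+\psi'(T)\le0.424+0.025(T-3)\qquad\text{for almost every }T\ge3.\tag{6}$$

### D.3 The range $0<s\le9/4$

With $w=1/T$, the ratio $(\psi_1+\psi)(T)/T^2$ equals $(w+2w^2-3w^3)/8$ on $[1,2]$ and $(3w+8w^2-18w^3)/16$ on $[2,3]$. The maxima of these cubics over $w>0$ are below $0.08424$ and $0.08365$, respectively. For $T\ge3$, inequality (6) gives
$$(\psi_1+\psi)'(T)\le0.487+0.025(T-3)<0.1686\,T.$$
Thus $(\psi_1+\psi)(T)\le0.0843\,T^2$ for all $T$, and (5) gives $D\le0.0843\,s$. By concavity, $\Lambda(s)\ge\frac49\Lambda(9/4)\,s>0.08434\,s$.

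### D.4 The range $9/4\le s\le8$

Since $G(z_1)=1$, we may write $d(1)=\bar F(z_1)+\frac14(G(z_1)-1)$. Applying (5) for $\ell\ge2$ gives $D\le\mathbb Eg_{z_1}(T)$, where
$$g_z(T)=\frac{(T-z)_+}{2T}+\frac{(T-z)_+^2}{16T}+\frac{z-1}4+\psi(T).$$
This expression is convex in $z$. Consequently, for $0<y\le\xi(s)$ and $\mu>0$,
$$D\le\alpha(y,\mu)+\mu s,\qquad \alpha(y,\mu)=\sup_{T>0}\big(\max\{g_y(T),g_1(T)\}-\mu T^2\big).\tag{7}$$
The function $\alpha$ is jointly convex. We bound it at five points and interpolate.

**Evaluation of $\alpha$.** Put $H(T)=g_y(T)-\mu T^2$. Explicitly,
$$H(T)=\begin{cases}\dfrac14+\dfrac y8-\dfrac{8y-y^2}{16T}+\dfrac T{16}-\mu T^2,& y\le T\le2,\\[8pt]
\dfrac12+\dfrac y8-\dfrac{12+8y-y^2}{16T}+\dfrac T8-\mu T^2,& 2\le T\le3.\end{cases}$$
Let $M_1$ and $M_2$ be the maxima on these two intervals. Each formula has second derivative at most $-2\mu$. Its maximum is therefore at most
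$$H(T_0)+H'(T_0)^2/(4\mu)\tag{8}$$
for any $T_0$ in the interval.

We have $g_y(T)\le0$ for $T\le y$, and $g_1(T)=0$ for $T\le1$. For $1\le T\le3$,
$$g_y(T)-g_1(T)=\frac{(1-y)(7-y-2T)}{16T}\ge0.$$
For $T\ge3$, $z\in\{y,1\}$ and $\mu\ge0.0585$, inequality (6) bounds the derivative of $g_z(T)-\mu T^2$ by $0.073-0.092(T-3)$. The increase beyond $T=3$ is thus at most $0.073^2/0.184<0.03$. Altogether,
$$\alpha(y,\mu)\le\max\{0,\ M_1,\ M_2,\ H(3)+0.03\}.$$

Table 2 lists five triples $(s_i,y_i,\mu_i)$ with $y_i\le\xi(s_i)$. The numbers in parentheses are the points $T_0$ used in (8). Each row shows that
$$\Lambda(s_i)-\alpha(y_i,\mu_i)-\mu_is_i\ge\epsilon_i.$$

| $s_i$ | $y_i$ | $\mu_i$ | $M_1\le$ | $M_2\le$ | $H(3)\le$ | $\Lambda(s_i)\ge$ | $\epsilon_i$ |
|---|---|---|---|---|---|---|---|
| 2.25 | 0.9082 | 0.073 | 0.02533 (1.56) | 0.01383 (2.32) | −0.0526 | 0.18978 | 0.0002 |
| 3 | 0.8726 | 0.069 | 0.03956 (1.58) | 0.03730 (2.372) | −0.0164 | 0.24789 | 0.0013 |
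| 5 | 0.7545 | 0.065 | 0.06461 (1.56) | 0.06507 (2.41) | 0.0205 | 0.39208 | 0.0020 |
| 6 | 0.6805 | 0.062 | 0.08214 (1.55) | 0.08598 (2.442) | 0.0483 | 0.45888 | 0.0009 |
| 8 | 0.5324 | 0.0585 | 0.11304 (1.49) | 0.11416 (2.469) | 0.0823 | 0.58325 | 0.0010 |

*Table 2: Bounds for (7). The first three columns are exact values.*

**Interpolation.** For $0\le\theta\le1$, let
$$(s,y,\mu)=(1-\theta)(s_i,y_i,\mu_i)+\theta(s_{i+1},y_{i+1},\mu_{i+1}).$$
Concavity of $\xi$ gives $y\le\xi(s)$, so (7) applies. On $[0,8]$,
$$-\tfrac12\Lambda''(s)=0.0027(1+s/25)^{-5/2}>0.0013.$$
Using this bound and the convexity of $\alpha$, and expanding the product $\mu s$, we obtain
$$\Lambda(s)-D\ge(1-\theta)\epsilon_i+\theta\epsilon_{i+1}-\theta(1-\theta)c_i,$$
where
$$c_i=(\mu_i-\mu_{i+1})(s_{i+1}-s_i)-0.0013(s_{i+1}-s_i)^2.$$
By the Cauchy–Schwarz inequality, this lower bound is positive on $[0,1]$ whenever $c_i<(\sqrt{\epsilon_i}+\sqrt{\epsilon_{i+1}})^2$.

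The four values of $c_i$ are at most $0.0023$, $0.0028$, $0.0017$ and $0.0018$. The corresponding values of $(\sqrt{\epsilon_i}+\sqrt{\epsilon_{i+1}})^2$ exceed $0.0025$, $0.0065$, $0.0055$ and $0.0037$. Hence $D<\Lambda(s)$ on $[9/4,8]$, which completes the proof of Lemma 4. ∎
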